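# On Balancing Two Matrices with the Same Signs

Claude

*Autonomous unpublished manuscript*

Mathematics Subject Classification: 05D40, 11K38, 60C05, 68W20
Keywords: Combinatorial discrepancies, matrix balancing, multilinear forms, winding numbers, derandomization

**Abstract**

The dependently balancing matrix problem of Srivastav and Stangier asks for a vector $x\in\{-1,+1\}^n$ making $|x^TAx|$ small, where $A$ has zero diagonal and entries in $[-1,1]$. We ask how many such matrices can always be balanced by the same vector below the order $n$ achieved by random signs. The answer is two: the worst-case discrepancy is $\Theta(\sqrt n)$ for one or two matrices, and $\Theta(n)$ for any fixed larger number. More generally, we show that any two homogeneous multilinear forms of the same degree $d$ have a common approximate zero in $\{-1,+1\}^n$. The error in each form is at most a constant, depending only on $d$, times the square root of its largest influence. For fixed $d$ such a point is found in deterministic polynomial time. For every even $d$ the statement fails for three forms. As an application, any two graphs of maximum degree $\Delta$ on the same vertices have a common cut containing half of the edges of each, up to $O(\sqrt\Delta)$.

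## 1 Introduction

Random signs bring several polynomials simultaneously within a few standard deviations of their means, and derandomization finds such signs efficiently. A fixed number of linear functions can be balanced much better: by linear algebra, the error can be reduced to the effect of a few variables.

The purpose of this paper is to determine how much of this survives for non-linear functions. Srivastav and Stangier [14] treated such functions by means of bounded martingale differences, and handled several at once by adding their pessimistic estimators. In bounds obtained this way the number of functions plays a minor role. We shall see that below the standard deviation it is decisive.

The **Dependently Balancing Matrix** problem was posed in [14]. Beck and Spencer [2] had shown that every square $\pm1$ matrix admits sign vectors $x,y$ with $|x^TAy|\le2$. In the dependent problem one requires $y=x$. The paper [14] records the greedy bound $2n$, improves it for zero-diagonal matrices whose rows and columns have small $\ell_1$-norm, and asks for the true value.

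Let $K_m(n)$ be the worst-case discrepancy when $m$ zero-diagonal matrices with entries in $[-1,1]$ must be balanced by the same $x$. We prove
$$K_1(n)=\Theta(\sqrt n),\qquad K_2(n)=\Theta(\sqrt n),\qquad K_m(n)=\Theta(n)\quad\text{for fixed } m\ge3 .$$
For one matrix, a walk between two random vertices of the cube readily gives $O(\sqrt{n\log n})$, and the point is to remove the logarithm. For two matrices this intermediate value argument is not available, and we know of no earlier bound $o(n)$.

The same threshold holds for **Forms of Higher Degree** when the degree is even. For a multilinear polynomial $f$, let $\rho(f)$ be the largest root mean square of a partial derivative on the cube. Our main result, Theorem 3.9, concerns two real homogeneous multilinear forms $f,g$ of the same degree $d$, even or odd. It gives a sign vector with
$$|f(x)|\le C_d\,\rho(f),\qquad |g(x)|\le C_d\,\rho(g).$$
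For coefficients in $[-1,1]$ this is $O(n^{(d-1)/2})$. For even $d$, three forms may force an error of order $n^{d/2}$.

Finally we consider **Average Cuts**. Kühn and Osthus [8] showed by a second moment argument that two graphs on the same vertices have a common cut containing at least $|E_k|/2-\sqrt{|E_k|}$ edges of the $k$-th graph. For bounded maximum degree a bounded loss follows from work of Bollobás and Scott [3]; see the discussion in [8]. We obtain the two-sided error $O(\sqrt{\Delta_k})$, where $\Delta_k$ is the maximum degree. This order is optimal already for one graph and unattainable for three.

The closest earlier results are continuous. By the convexity theorems of Dines [5] and Brickman [4], two traceless real quadratic forms in at least three variables have a common zero on the sphere. Gichev [6] proved that two Laplace eigenfunctions with the same non-zero eigenvalue have a common zero on any closed connected orientable manifold with $H^1=0$. Our theorem is an analogue on the discrete cube. These results do not imply it, because they do not locate the zero, and rounding an arbitrary real zero can cost a full standard deviation.

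Our key tool is the field $u\nabla v-v\nabla u$, familiar as the probability current of the wave function $u+\mathrm iv$. Its flow yields a zero within bounded distance of a vertex. We pass from Gaussian variables to signs by the replacement method behind the invariance principle [11], in the block form of Meka and Zuckerman [10]. The final rounding combines digit-by-digit rounding, as in Lovász, Spencer and Vesztergombi [9], with the Hobby–Rice theorem [7].

Section 2 states the problem and gives examples. The main theorem is proved in Section 3, and Section 4 contains the applications.

## 2 The Simultaneous Balancing Problem

Throughout, $d\ge1$ is fixed. The letter $C$ denotes positive constants which depend only on $d$ and may change from line to line. *Polynomial time* means deterministic time polynomial in $n$ and the encoding length, for fixed $d$ and rational input. All existence statements hold for real input. We write $|\cdot|$ for Euclidean norms, $[n]=\{1,\dots,n\}$, $x^S=\prod_{i\in S}x_i$ and $\partial_S=\prod_{i\in S}\partial_i$.

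**Definition 2.1** *A polynomial on $\mathbb R^n$ means a function $P(x)=\sum_{|S|\le d}c_Sx^S$ with coefficients in a finite-dimensional Euclidean space. It is a $d$-form if $c_S=0$ whenever $|S|\ne d$. We put*
$$\|P\|^2=\sum_S|c_S|^2,\qquad \rho(P)=\max_i\|\partial_iP\| .$$

Thus $\|P\|^2$ is the mean of $|P|^2$ over $\{-1,+1\}^n$, and $\rho(P)^2$ is the largest influence of a variable. If $A$ is symmetric with zero diagonal, then $\rho(x^TAx)$ is twice the largest $\ell_2$-norm of a row.

**Definition 2.2 (Simultaneous Dependent Balancing)** *$K_m(n)$ is the least $K$ with the following property. For any $n\times n$ matrices $A_1,\dots,A_m$ with zero diagonal and entries in $[-1,1]$ there is an $x\in\{-1,+1\}^n$ with $|x^TA_kx|\le K$ for all $k$.*

The following examples show what one can hope for.

**Example 1** (One matrix)
Let $n=k^2+1$ and let all off-diagonal entries of $A$ be $1$. With $s=\sum x_i$ we have $x^TAx=s^2-k^2-1$. By parity $|s|\ne k$, so $|x^TAx|\ge2k$ for all sign vectors $x$.

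**Example 2** (Three matrices)
Let $n=2N$, and let $s$ and $t$ be the sums of the first and the last $N$ signs. On the cube,
$$s^2-N,\qquad t^2-N,\qquad 2st$$
are the forms of three $0$–$1$ matrices with zero diagonal. If the first two are less than $2N/3$ in absolute value, then $s^2,t^2>N/3$, so $|2st|>2N/3$. This is a discrete version of the standard example of three quadratic forms with non-convex joint range.

**Example 3** (Different degrees)
With $s=\sum x_i$, the functions $s$ and $s^2-n$ on the cube are forms of degrees 1 and 2, with $\rho=1$ and $\rho=2\sqrt{n-1}$. If $|s|\le\sqrt n/2$, then $|s^2-n|\ge3n/4$. So two forms of different degrees cannot always be balanced to $O(\rho)$.

## 3 Winding Numbers and Rounding

We use three known facts.

**(H)** *Hypercontractivity* (see [11], [12]). Let the $\xi_i$ be independent, each a uniform sign or a standard Gaussian. Then $(\mathbb E|P(\xi)|^q)^{1/q}\le(q-1)^{d/2}\|P\|$ for $q\ge2$. The vector-valued case follows from the real one by Minkowski's inequality. For even $q$, expanding the power shows that $qd$-wise independence suffices.

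**(S)** *Small sample spaces* (see [1]). For fixed $k$ one can construct in polynomial time a sample space carrying $n$ variables that are $k$-wise independent and uniform on strings of $O(\log n)$ bits.

**(HR)** *The Hobby–Rice theorem* [7]. For any $m$ integrable real functions on $[0,1]$ there is a $\pm1$-valued step function with at most $m$ sign changes that is orthogonal to all of them.

The proof has three parts. We combine the two forms into one complex form and find a short path, starting at a vertex, along which its argument increases by more than $\pi d$. We then imitate this path inside a face of the cube on which the forms are almost linear, and conclude that the face contains a zero. Finally we round that zero. All derivatives of a polynomial will be tracked together.

**Definition 3.1** *The jet of $P$ is the vector-valued polynomial $V_P(z)=(\partial_SP(z))_{|S|\le d}$. On the space of jets define $(D_iw)_S=w_{S\cup\{i\}}$ if $i\notin S$ and $|S|<d$, and $(D_iw)_S=0$ otherwise. For $h\in\mathbb R^n$ let $D_h=\sum_ih_iD_i$.*

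**Lemma 3.2**

*(i) $\|V_P\|^2\le2^d\|P\|^2$.*

*(ii) The operator norm of $D_h$ is at most $\sqrt d\,|h|$, and $V_P(z+h)=\exp(D_h)V_P(z)$. In particular,*
$$|V_P(z+h)-V_P(z)|\le\big(e^{\sqrt d|h|}-1\big)|V_P(z)| .$$

**Proof.** The coefficient $c_S$ occurs in $2^{|S|}$ derivatives, which gives (i). The norm bound follows from $\sum_i|D_iw|^2\le d|w|^2$ and Cauchy–Schwarz. Finally $\partial_iV_P=V_{\partial_iP}=D_iV_P$, so $\frac{\mathrm d}{\mathrm dt}V_P(z+th)=D_hV_P(z+th)$. □

**Definition 3.3** *Let $0<\tau\le1$. A complex $d$-form $F=u+\mathrm iv$ is $\tau$-regular if $u$ and $v$ have orthogonal coefficient vectors, $1\le\|u\|,\|v\|\le2$, and $\rho(F)\le\tau$. Its current is the vector field*
$$X=u\nabla v-v\nabla u=\operatorname{Im}(\bar F\,\nabla F).$$

The number $\tau$ will be fixed in the proof of Proposition 3.6. Until then no constant depends on it.

**Lemma 3.4** *There is a $\kappa>0$, depending only on $d$, such that for every $\tau$-regular $F$ and a standard Gaussian vector $\gamma$,*
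$$\mathbb E\,\frac{|X(\gamma)|^2}{1+|F(\gamma)|^2}\ge\kappa .$$

**Proof.** Real trigonometric polynomials $a,b$ of degree at most $d$ satisfy
$$\big(a(0)b(\pi/2)-a(\pi/2)b(0)\big)^2\le C\int_0^{2\pi}(ab'-ba')^2\,\mathrm dt. \tag{1}$$
Indeed, both sides vanish for dependent pairs, and a linear change of the pair multiplies both by the squared determinant. So it suffices to consider the compact set of orthonormal pairs. There the integral is positive, because analytic functions with vanishing Wronskian are dependent.

Let $\tilde\gamma$ be an independent copy of $\gamma$ and let $\gamma_t=\gamma\cos t+\tilde\gamma\sin t$. Apply (1) to $a(t)=u(\gamma_t)$ and $b(t)=v(\gamma_t)$. The left side has expectation $2\|u\|^2\|v\|^2\ge2$. Moreover $ab'-ba'=X(\gamma_t)\cdot\dot\gamma_t$, and $\gamma_t,\dot\gamma_t$ are independent standard Gaussian vectors. Hence $\mathbb E|X(\gamma)|^2\ge1/C$. Now
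$$(\mathbb E|X|^2)^2\le\mathbb E\frac{|X|^2}{1+|F|^2}\cdot\mathbb E\big[|X|^2(1+|F|^2)\big].$$
The last factor is at most $C$ by (H), since $|X|\le|F||\nabla F|\le|V_F|^2$. □

We next attach a sample space to a $\tau$-regular $F$. Let $b_i$ be the least number $2^k$, $k\in\mathbb Z$, with $b_i\ge\max(\|\partial_iF\|,1/n)$. We have $\sum_i\|\partial_iF\|^2=d\|F\|^2\in[2,8d]$, and in particular $1/n\le\tau$. Hence
$$b_i\le2\tau,\qquad\sum_ib_i^2\le C. \tag{2}$$
Split $[n]$ greedily into at most $C/\tau^2$ blocks $B$ with $\sum_{i\in B}b_i^2\le8\tau^2$. Choose $4d$-wise independent uniform signs in each block, independently for different blocks. By (S), the resulting sample space $\Omega$ has polynomial size for fixed $\tau$.

**Proposition 3.5** *There are constants $\alpha,\delta,\tau_0>0$, an integer $N$ and a power of two $L\geq 1$, all depending only on $d$, with the following property. Let $F$ be $\tau$-regular with $\tau\le\tau_0$. To each $x\in\Omega$ one can assign in polynomial time a polygonal path $h(t)$ with vertices $h^0=0,h^1,\dots,h^N$, such that with probability at least $\alpha$ both of the following hold.*

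*(a) $|V_F(x)|\le L$, and for all $i$ and $k$ we have $|h^k|\le L$ and $|h_i^k|\le L|V_{\partial_iF}(x)|$.*

*(b) Every continuous complex curve $c(t)$ with $|c(t)-F(x+h(t))|\le\delta$ for all $t$ avoids $0$, and its argument increases in total by more than $\pi d$.*

**Proof.** Write $V=V_F$.

*Step 1: A smooth functional.* Regard the space of complex jets as a real Euclidean space, and define on it
$$\hat X(w)_i=\operatorname{Im}(\bar w_\emptyset w_{\{i\}}),\qquad G(w)=D_{\hat X(w)}w,\qquad\lambda(w)=\frac{|\hat X(w)|^2}{1+|w_\emptyset|^2}.$$
Then $X=\hat X\circ V$. The map $\hat X$ comes from a bilinear map of norm at most 1, and $G$ from a trilinear map of norm at most $\sqrt d$.

Fix a four times continuously differentiable function $\chi_0:[0,\infty)\to[0,1]$ that is 1 on $[0,1]$, is 0 on $[4,\infty)$, and is given on $[1,4]$ by a univariate polynomial with rational coefficients. Let $T,R$ be positive integers, to be chosen, and put $\chi(w)=\chi_0(|w|^2/R^2)$. For the solution of $\dot w=\chi(w)G(w)$ define
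$$\Phi(w(0))=\int_0^T\chi(w(t))\lambda(w(t))\,\mathrm dt .$$
The maps $\chi G$ and $\chi\lambda$ and their first three derivatives, normed as multilinear maps, are bounded in terms of $d$ and $R$. Differentiate the equation three times with respect to $w(0)$ and apply Gronwall's inequality. This bounds $\Phi$ and its first three derivatives in terms of $d,R,T$, independently of the dimension.

*Step 2: Gaussian starting points.* Multilinear forms are harmonic, so $\operatorname{div}X=u\Delta v-v\Delta u=0$. Euler's identity gives $z\cdot X(z)=d\,uv-d\,vu=0$. This is where equality of the degrees is used. The flow of $X$ therefore preserves $|z|$, exists for all times, and preserves volume. Hence it preserves Gaussian measure.

Let $\gamma(t)$ be this flow started at a standard Gaussian vector $\gamma$, and put $\Lambda=\int_0^T\lambda(V(\gamma(t)))\,\mathrm dt$. Note that $\frac{\mathrm d}{\mathrm dt}V(\gamma(t))=G(V(\gamma(t)))$. Stationarity, Lemma 3.4 and (H) give
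$$\mathbb E\Lambda\ge\kappa T,\qquad\mathbb E\Lambda^2\le CT^2,\qquad\mathbb E\max_{0\le t\le T}|V(\gamma(t))|\le C(1+T).$$
If this maximum is at most $R$, then $\Phi(V(\gamma))=\Lambda$. By the inequalities of Cauchy–Schwarz and Markov,
$$\mathbb E\,\Phi(V(\gamma))\ge\kappa T-CT\sqrt{(1+T)/R}.$$
Fix first $T$ and then $R$ so that the right side is at least $\pi(d+1)+2$.

*Step 3: Starting points in $\Omega$.* Replace the coordinates of $\gamma$ by those of $x\in\Omega$, one block at a time. At block $B$ write $V=V^0+W$, where $W$ collects the monomials meeting $B$. Given the variables outside $B$, the first and second moments of $W$ are the same before and after the replacement. Also
$$\|W\|^2\le\sum_{i\in B}\|V_{\partial_iF}\|^2\le2^d\sum_{i\in B}b_i^2 .$$
Expand $\Phi$ to second order at $V^0$ and apply (H) with $q=4$ to the remainder. The expectation changes by at most $C\|W\|^3\le C\tau\sum_{i\in B}b_i^2$.

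By (2) the total change is at most $C\tau$, which is at most 1 if $\tau_0$ is small. Since $\Phi$ is bounded, there is a constant $\alpha>0$ such that
$$\Phi(V(x))\ge\pi(d+1) \tag{3}$$
with probability at least $\alpha$.

*Step 4: The path.* The field $Y(z)=\chi(V(z))X(z)$ vanishes where $|V(z)|\ge2R$. By Step 1 and Lemma 3.2 it is bounded by $C$ and is $C$-Lipschitz. Let $h(t)$, $0\le t\le T$, be the Euler polygon given by
$$h^{k+1}=h^k+\tfrac TN\,Y(x+h^k).$$
For constant $N$ it is computable in polynomial time.

Suppose that (3) holds. Let $z(t)$ be the exact trajectory of $Y$ from $x$. Then $w(t)=V(z(t))$ solves the equation of Step 1. Jets of norm at least $2R$ are fixed points with $\Phi=0$, so $|w(t)|<2R$ for all $t$. Clearly $|h^k|\le C$, and Lemma 3.2 gives
$$|Y_i(x+h^k)|\le2R\,|\partial_iF(x+h^k)|\le C|V_{\partial_iF}(x)| .$$
This proves (a) for a suitable $L$.

Put $c_0(t)=F(z(t))$. Then $\dot c_0=\chi\sum_iX_i\partial_iF$, so $|\dot c_0|\le|F||\nabla F|^2\le4R^2|c_0|$. By (3) there is a time at which $2R|c_0|\ge|X|\ge T^{-1/2}$. Hence on all of $[0,T]$,
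$$|c_0(t)|\ge\frac{e^{-4R^2T}}{2R\sqrt T}=:3\delta .$$
Furthermore
$$\frac{\mathrm d}{\mathrm dt}\arg c_0=\frac{\operatorname{Im}(\bar c_0\dot c_0)}{|c_0|^2}=\frac{\chi|X|^2}{|c_0|^2}\ge\chi\lambda ,$$
so the argument of $c_0$ increases by at least $\pi(d+1)$.

The usual error bound for Euler's method gives $|x+h(t)-z(t)|\le C/N$. By Lemma 3.2 we can therefore fix $N$ so that $|F(x+h(t))-c_0(t)|\le\delta$. For a curve $c$ as in (b), the quotient $c/c_0$ then stays in the open right half-plane. The total increments of $\arg c$ and $\arg c_0$ thus differ by less than $\pi$, and (b) follows. □

The path just constructed may leave the solid cube, and it may move coordinates whose derivatives are unusually large. The next proposition removes both defects.

**Proposition 3.6** *There is a $\tau>0$, depending only on $d$, with the following property. Let $F$ be $\tau$-regular and let $P,Q$ be polynomials. Then there are $J\subseteq[n]$ and $z\in[-1,1]^n$, with $z_i=\pm1$ for $i\notin J$, such that $F(z)=0$, $|Q(z)|\le C\|Q\|$, and*
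$$|\partial_iP(z)|\le C\rho(P)\ \ (i\in J),\qquad\sum_{S\subseteq J,\,|S|\ge2}|\partial_SP(z)|^2\le C\rho(P)^2. \tag{4}$$
*Given a positive integer $\nu$ in unary, one can compute in polynomial time a list of pairs that includes a pair $(J,z')$ as follows: the point $z'\in[-1,1]^n$ is rational, satisfies (4), agrees with such a $z$ outside $J$, and has $\max_i|z_i-z_i'|\le1/\nu$.*

**Proof.** Let $K\ge1$ be a power of two, to be chosen, and put $p_i=LKb_i$. We assume $\tau\le\tau_0$ and $2LK\tau\le1$, so that $p_i\le1$. Until $K$ is fixed, no constant depends on it.

*Step 1: Choice of the vertex.* For $x\in\Omega$ let $m_i=|V_{\partial_iF}(x)|$. Call $i$ *good* if
$$m_i\le Kb_i\quad\text{and}\quad|V_{\partial_iP}(x)|\le K\rho(P),$$
and *bad* otherwise. By (H) and Lemma 3.2 (i), we have $\mathbb Em_i^4\le Cb_i^4$ and $\mathbb P(i\text{ bad})\le CK^{-4}$. Put $\beta^2=\sum_{i\text{ bad}}(Lm_i+p_i)^2$. Cauchy–Schwarz and (2) give
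$$\mathbb E\beta^2\le C\sum_i\big(b_i^2K^{-2}+K^2b_i^2K^{-4}\big)\le CK^{-2}.$$

Let $y_i=(1-p_i)x_i$. As a polynomial in $x$, the difference $V_F(y)-V_F(x)$ arises from $V_F$ by multiplying each coefficient by a number of modulus at most $d\max p_i$. Hence $\mathbb E|V_F(y)-V_F(x)|^2\le CK^2\tau^2$. Also $\mathbb E|V_Q(x)|^2\le2^d\|Q\|^2$.

Apply Markov's inequality three times, with failure probability $\alpha/4$ each. We obtain an $x\in\Omega$ satisfying (a) and (b) of Proposition 3.5, and
$$\beta\le C/K,\qquad|V_F(y)-V_F(x)|\le CK\tau,\qquad|V_Q(x)|\le C\|Q\| .$$
Fix this $x$.

*Step 2: Moving into the cube.* Let $\Sigma$ be the union of the $N$ possibly degenerate triangles $\operatorname{conv}(0,h^k,h^{k+1})$. Each $h\in\Sigma$ satisfies $|h|\le L$ and $|h_i|\le Lm_i$. In particular $|h_i|\le p_i$ for good $i$. Define
$$\bar z_i(h)=y_i+h_i\ \ (i\text{ good}),\qquad\bar z_i(h)=x_i\ \ (i\text{ bad}).$$
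Then $|\bar z(h)-(y+h)|\le\beta$, and
$$V_F(y+h)-V_F(x+h)=\exp(D_h)\big(V_F(y)-V_F(x)\big).$$
So Lemma 3.2 gives
$$|F(\bar z(h))-F(x+h)|\le C/K+CK\tau. \tag{5}$$

Fix $K$ so that the first term is at most $\delta/2$. From now on constants may depend on $K$. We have $\sum p_i^2\le C$, and hence $|\bar z(h)-x|\le C$. By Lemma 3.2, on all of $\Sigma$,
$$|V_F(\bar z)|\le C,\qquad|V_Q(\bar z)|\le C\|Q\|,\qquad|V_{\partial_iP}(\bar z)|\le C\rho(P)\ \ (i\text{ good}). \tag{6}$$

*Step 3: Choice of the face.* Put each good $i$ into $J$ with probability $p_i$, making the choices $2d$-wise independently. The $p_i$ are powers of two not smaller than $1/n$, so (S) applies. Define
$$z_i(h)=h_i/p_i\ \ (i\in J),\qquad z_i(h)=x_i\ \ (i\notin J).$$
Then $z(h)\in[-1,1]^n$ and $\mathbb Ez(h)=\bar z(h)$. The variance of $z_i(h)$ is at most $4p_i$ for good $i$, and is zero for bad $i$. For any polynomial $W$ the terms of its Taylor expansion at $\bar z$ are orthogonal. Therefore
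$$\mathbb E|W(z)-W(\bar z)|^2\le4^d\sum_{U\ne\emptyset}p^U|\partial_UW(\bar z)|^2, \tag{7}$$
where here and below $U$ runs over sets of good indices.

Consider
$$R_1(h)=|F(z)-F(\bar z)|^2,\qquad R_2(h)=|Q(z)|^2,$$
$$R_3(h)=\sum_{i\in J}|\partial_iP(z)-\partial_iP(\bar z)|^2+\sum_{S\subseteq J,\,|S|\ge2}|\partial_SP(z)|^2 .$$
By (6) and (7), we have $\mathbb ER_1\le C\tau$ and $\mathbb ER_2\le C\|Q\|^2$.

The polynomial $\partial_SP$ has degree at most $d-|S|$ and does not involve the variables in $S$. So the same expansion applies to it conditionally on $S\subseteq J$, an event of probability $p^S$ when $S$ consists of good indices. Only derivatives of $P$ of order at least two appear in the resulting bound for $\mathbb ER_3$, each at most $2^d$ times. Since $p^U\le\sum_{i\in U}p_i^2$ for $|U|\ge2$, we get
$$\mathbb ER_3\le8^d\sum_{|U|\ge2}p^U|\partial_UP(\bar z)|^2\le8^d\sum_{i\text{ good}}p_i^2\,|V_{\partial_iP}(\bar z)|^2\le C\rho(P)^2 .$$

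For fixed $J$, each $R_k$ is on every triangle the squared norm of a map of degree at most $d$ in the barycentric coordinates. By Lagrange interpolation its maximum is at most $C$ times the sum of its values at the points with barycentric coordinates in $\frac1d\mathbb Z$. The three expectation bounds therefore hold for $\max_\Sigma R_k$ as well. By Markov's inequality we can fix $J$ so that, on all of $\Sigma$,
$$R_1\le C\tau,\qquad R_2\le C\|Q\|^2,\qquad R_3\le C\rho(P)^2 .$$
Together with (6), this shows that every point $z(h)$ satisfies (4) and the bound on $Q$. Together with (5), it gives $|F(z(h))-F(x+h)|\le\delta/2+C\sqrt\tau$. We now fix a rational $\tau$ so small that this is at most $\delta$.

*Step 4: The zero.* By Proposition 3.5 (b), the argument of $F(z(h))$ increases by more than $\pi d$ along the polygon $h^0,\dots,h^N$. Suppose that $F(z(h))\ne0$ on $\Sigma$. Then the argument has increment zero around each triangle. Summing over the triangles, its increment along the polygon equals its increment along the segment from $0$ to $h^N$.

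On this segment $F(z(h))$ is a constant times a product of at most $d$ complex linear factors in the parameter. The argument of each factor changes by less than $\pi$. This is a contradiction, so $F(z(h))=0$ for some $h\in\Sigma$.

For the list, run through all $x\in\Omega$, all $J$ in the second sample space, and all $h\in\Sigma$ with barycentric coordinates in $\frac1{4\nu}\mathbb Z$. Keep the pairs $(J,z(h))$ with $z(h)\in[-1,1]^n$. □

To round the zero we need two lemmata.

**Lemma 3.7** *Let $\ell_1,\dots,\ell_n\in\mathbb R^3$ and let $W$ be a polynomial. Then there are $\xi\in[-1,1]^n$ and $\varepsilon\in\{-1,+1\}^n$ with*
$$\sum_i\xi_i\ell_i=0,\qquad|W(\xi)|\le C\|W\|,\qquad\sum_i|\varepsilon_i-\xi_i|\le6 .$$
*The vector $\varepsilon$ can be taken from a list that depends only on $n$ and $d$ and is computable in polynomial time.*

**Proof.** We may assume $\|W\|=1$. Since $\sum_i\|\partial_iW\|^2\le d$, we can divide $[0,1]$ into consecutive intervals $I_1,\dots,I_n$ of positive lengths $|I_i|\ge\|\partial_iW\|^2/(2d)$. For $t\in[0,1]^3$ let $\sigma_t(s)=\prod_{k=1}^3\operatorname{sign}(s-t_k)$, and let $\theta_i(t)$ be the average of $\sigma_t$ over $I_i$.

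Let $x$ consist of $8d$-wise independent uniform signs, and put $Z(t)=W(\theta_1(t)x_1,\dots,\theta_n(t)x_n)$. We have $(\theta(t)^S-\theta(t')^S)^2\le2\sum_{i\in S}|\theta_i(t)-\theta_i(t')|$. Hence
$$\mathbb E|Z(t)-Z(t')|^2\le2\sum_i\|\partial_iW\|^2\,|\theta_i(t)-\theta_i(t')|\le8d\sum_{k=1}^3|t_k-t'_k| .$$
By (H), the increment $Z(t)-Z(t')$ has $L^8$-norm at most $C|t-t'|^{1/2}$, and $Z(t)$ has $L^8$-norm at most $C$.

We apply Kolmogorov's chaining argument. Join each point of the grid of mesh $2^{-j}$ in $[0,1]^3$ to a nearest point of the grid of mesh $2^{1-j}$. The largest increment of $Z$ over these links has expectation at most $C2^{3j/8}2^{-j/2}$. This is summable in $j$, and $Z$ is continuous, so $\mathbb E\max_t|Z(t)|\le C$. Fix $x$ with $\max_t|Z(t)|\le C$.

Apply (HR) to the three components of the step function equal to $x_i\ell_i/|I_i|$ on $I_i$. We obtain $t$ such that $\xi_i=\theta_i(t)x_i$ satisfies $\sum\xi_i\ell_i=0$. Let $\varepsilon_i$ be $x_i$ times the value of $\sigma_t$ just to the right of the left endpoint of $I_i$. Then $\varepsilon$ and $\xi$ differ in at most three coordinates.

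The list consists of all coordinatewise products of a point of the sample space with a sign sequence having at most three sign changes. □

**Lemma 3.8** *Let $P$ be an $\mathbb R^3$-valued polynomial and $z\in[-1,1]^n$. Suppose that $|\partial_iP(z)|\le B$ for all $i$ and that $\sum_{|S|\ge2}|\partial_SP(z)|^2\le B^2$. Then from $P$ and $z$ one can find in polynomial time an $x\in\{-1,+1\}^n$ with $|P(x)-P(z)|\le CB$.*

**Proof.** Put $\ell_i=\partial_iP(z)$ and write
$$P(y)=P(z)+\sum_i(y_i-z_i)\ell_i+H(y).$$
Then $|V_H(z)|\le B$. Let $\Gamma_k=\{-1+2^{1-k}a: a=0,\dots,2^k\}$ and $r=\lceil\log_2n\rceil$. First move $z$ to a nearest point of $\Gamma_r^n$. This move has $\ell_1$-length at most 1. It changes the linear part by at most $B$ and multiplies $|V_H|$ by at most $e^{\sqrt d}$.

Now let $y\in\Gamma_k^n$ with $k\ge1$. Put $s=2^{1-k}$ and $I=\{i:y_i\notin\Gamma_{k-1}\}$. For $\xi$ supported on $I$ let $W(\xi)=V_H(y+s\xi)-V_H(y)$. Then
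$$\|W\|^2\le s^2\sum_U|\partial_UV_H(y)|^2\le2^ds^2|V_H(y)|^2 .$$
Apply Lemma 3.7 to the variables in $I$, and pass from $\xi$ to $\varepsilon$ by Lemma 3.2. This gives a member $\varepsilon\in\{-1,+1\}^I$ of the list with
$$\Big|\sum_{i\in I}\varepsilon_i\ell_i\Big|\le6\max_i|\ell_i|,\qquad|V_H(y+s\varepsilon)|\le e^{6\sqrt d\,s}(1+Cs)\,|V_H(y)| .$$
Among the members satisfying the first inequality, choose one minimizing $|V_H(y+s\varepsilon)|$. Continue from $y+s\varepsilon\in\Gamma_{k-1}^n$.

We end at a point $x\in\Gamma_0^n=\{-1,+1\}^n$. The step sizes $s$ sum to less than 2. So the linear part at $x$ has norm at most $13B$, and $|H(x)|\le|V_H(x)|\le CB$. □

We can now prove the main theorem. It allows one further polynomial as a side condition. Example 3 shows that $\|e\|$ cannot be replaced by $\rho(e)$ in it.

**Theorem 3.9** *For every $d\ge1$ there is a constant $C_d$ with the following property. Let $f,g$ be real $d$-forms and let $e$ be a real multilinear polynomial of degree at most $d$, all in $n$ variables. Then there is an $x\in\{-1,+1\}^n$ with*
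$$|f(x)|\le C_d\,\rho(f),\qquad|g(x)|\le C_d\,\rho(g),\qquad|e(x)|\le C_d\,\|e\| .$$
*For fixed $d$ and rational coefficients, such an $x$ can be found in deterministic polynomial time.*

**Proof.** After scaling by powers of two, each of $\rho(f),\rho(g),\|e\|$ lies in $(\frac12,1]$, unless the corresponding polynomial is zero. Put $P=(f,g,e)$, so that $\rho(P)\le2$. It suffices to find a sign vector with $|P(x)|\le C$.

Take $\tau$ from Proposition 3.6 and let $M=\lceil16/\tau^2\rceil$. Introduce $2dM$ new variables and group them into $2M$ disjoint monomials of degree $d$. Let $f_0$ be the sum of the first $M$ monomials and $g_0$ the sum of the others. For real $a,b$,
$$\|a(f+f_0)+b(g+g_0)\|^2\ge M(a^2+b^2).$$
So every such combination of norm at most 2 has $\rho\le|a|+|b|\le\sqrt{8/M}$.

Orthogonalize $f+f_0$ and $g+g_0$, and scale by powers of two. We obtain an orthogonal basis $u,v$ of their span with norms in $[1,2]$. Then $F=u+\mathrm iv$ has $\rho(F)\le4/\sqrt M$, so it is $\tau$-regular.

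Apply Proposition 3.6 to $F$, $P$ and $Q=(f_0,g_0,e)$. Since $F(z)=0$, we have $f(z)=-f_0(z)$ and $g(z)=-g_0(z)$. Hence
$$|P(z)|=|Q(z)|\le C\sqrt{2M+1}\le C .$$
The polynomial $P$ has at most $(n+1)^d$ coefficients, each of norm at most 2. With $\nu=2d(n+1)^d$, the listed point $z'$ therefore satisfies $|P(z')-P(z)|\le1$.

By (4), Lemma 3.8 applies at $z'$ to $P$ as a polynomial in the variables of $J$, with $B=C$. It gives a sign vector with $|P(x)|\le C$. The algorithm rounds every pair on the list, keeps the result with the least $|P(x)|$, and discards the new variables. □

## 4 Applications

### Balancing matrices

**Theorem 4.1** *There is an absolute constant $C$ such that for all $n\ge2$:*

*(i) $2\lfloor\sqrt{n-1}\rfloor\le K_1(n)\le K_2(n)\le C\sqrt n$. For two rational matrices, a vector achieving the upper bound can be found in deterministic polynomial time.*

*(ii) $\frac{n-1}3\le K_m(n)\le\sqrt{2m}\,n$ for every $m\ge3$.*

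*(iii) $K_1(n)\le10\sqrt n$.*

**Proof.** The lower bounds are Examples 1 and 2, padded with zero rows and columns. For a matrix as in Definition 2.2, the function $f(x)=x^TAx$ is a 2-form with coefficients in $[-2,2]$. So $\rho(f)\le2\sqrt n$ and $\|f\|^2\le2n^2$. Theorem 3.9 now gives (i). Averaging $\sum_k(x^TA_kx)^2$ over the cube gives (ii).

For (iii) we argue directly. We pair $f$ with its sign, as in the nodal set identity of Sogge and Zelditch [13], and then weight the edges of the cube. Let $\mu$ be the minimum of $|f|$ on $\{-1,+1\}^n$. Assume $\mu>0$ and put $\varphi=\operatorname{sign}f$.

Consider an edge of the cube in direction $i$. If $\varphi$ agrees at its two ends, their contributions to $\mathbb E[\varphi x_i(\partial_if)^r]$ cancel for every $r$. Otherwise $\varphi x_i=\operatorname{sign}\partial_if$ at both ends, and $|\partial_if|\ge\mu$. With $q=\sum_ix_i(\partial_if)^3$ we obtain
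$$\mathbb E|q|\ge\mathbb E[\varphi q]\ge\mu^2\,\mathbb E\Big[\varphi\sum_ix_i\partial_if\Big]=2\mu^2\,\mathbb E|f| . \tag{8}$$

Even moments do not decrease if we replace coefficients by their absolute values and signs by Gaussians. This gives $\mathbb E(\partial_if)^6\le15\|\partial_if\|^6$. It also gives $\mathbb Ef^4\le15\|f\|^4$, because a diagonalized Gaussian form $\sum\lambda_j(\gamma_j^2-1)$ has second moment $2\sum\lambda_j^2$ and fourth moment $12(\sum\lambda_j^2)^2+48\sum\lambda_j^4$. By Hölder's inequality, $\mathbb E|f|\ge\|f\|/\sqrt{15}$.

On the cube, the $i$-th summand of $q$ consists of multilinear monomials of degree at most 4 that contain $x_i$. Each monomial therefore occurs in at most four summands, and
$$\mathbb Eq^2\le4\sum_i\mathbb E(\partial_if)^6\le120\,\rho(f)^4\|f\|^2 .$$
Now (8) yields $\mu^2\le\frac12\sqrt{1800}\,\rho(f)^2\le25\rho(f)^2$, so $\mu\le10\sqrt n$. □

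**Remark** Definition 4.4 of [14] is stated for $\pm1$ entries. The upper bounds apply in particular to zero-diagonal matrices with $\pm1$ entries elsewhere. Example 1 shows that the order $\sqrt n$ is attained within this class whenever $n-1$ is a square.

### Forms of higher degree

**Theorem 4.2** *Consider real $d$-forms in $n$ variables with coefficients in $[-1,1]$.*

*(i) For any two of them there is a sign vector at which both are at most $C_dn^{(d-1)/2}$ in absolute value.*

*(ii) Let $d$ be even. There is a $c_d>0$ such that, for all sufficiently large $n$, some three of them satisfy $\max_k|f_k(x)|\ge c_dn^{d/2}$ for every sign vector $x$.*

**Proof.** Such forms have $\rho\le n^{(d-1)/2}$, so (i) follows from Theorem 3.9.

For (ii) we first work with ordinary polynomials in two real variables $s,t$, under standard Gaussian measure. Let $H_k$ be the monic Hermite polynomials. The products $H_k(s)H_{d-k}(t)$ span the space of polynomials of degree at most $d$ that are orthogonal to all polynomials of degree less than $d$.

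Let $\ell$ be the orthogonal polynomial of degree $d/2$ for the law of $s^2+t^2$. Averaging over circles shows that this space contains
$$q_1=\operatorname{Re}(s+\mathrm it)^d,\qquad q_2=\operatorname{Im}(s+\mathrm it)^d,\qquad q_3=\ell(s^2+t^2).$$
The zeros of $\ell$ are positive, so $q_3(0,0)\ne0$. Since $q_1^2+q_2^2=(s^2+t^2)^d$, there is a $c>0$ with
$$\max_k|q_k(s,t)|\ge c\,(1+|s|+|t|)^d\qquad\text{on }\mathbb R^2 .$$

Take two disjoint sets of $N=\lfloor n/2\rfloor$ signs, with sums $s\sqrt N$ and $t\sqrt N$. Let $E_k$ be $k!N^{-k/2}$ times the $k$-th elementary symmetric polynomial of the first set. On the cube, $E_0=1$, $E_1=s$ and
$$E_{k+1}=sE_k-k\Big(1-\frac{k-1}N\Big)E_{k-1}.$$
So $E_k$ is a polynomial $E_k(s)$ of degree $k$ whose coefficients tend to those of $H_k$. The same holds for the second set.

In each $q_j$ replace every product $H_k(s)H_{d-k}(t)$ by $E_k(s)E_{d-k}(t)$. The results are $d$-forms in the signs, with coefficients $O(N^{-d/2})$. On the cube they differ from the $q_j$ by $o(1)(1+|s|+|t|)^d$, uniformly. For large $N$ the largest of their absolute values is therefore at least $c/2$ at every vertex. Rescaling proves (ii). □

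### Average cuts

For a graph $G_k=(V,E_k)$ and a partition $V=A\cup B$, let $c_k(A,B)$ be the number of edges of $G_k$ between $A$ and $B$.

**Theorem 4.3** *There is an absolute constant $C$ with the following property. Let $G_1,G_2$ be graphs on the same $n$ vertices, with maximum degrees $\Delta_1,\Delta_2$. Then one can find in deterministic polynomial time a partition $V=A\cup B$ with $\big||A|-|B|\big|\le C\sqrt n$ and*
$$\Big|c_k(A,B)-\frac{|E_k|}2\Big|\le C\sqrt{\Delta_k}\qquad(k=1,2).$$

**Proof.** Encode the partition by a sign vector. The 2-form $f_k(x)=\sum_{\{i,j\}\in E_k}x_ix_j$ equals $|E_k|-2c_k(A,B)$, and $\rho(f_k)=\sqrt{\Delta_k}$. Apply Theorem 3.9 with $e(x)=\sum x_i$. □

**Remark** By Example 1, every cut of the complete graph on $k^2+1$ vertices misses half of the edges by at least $\sqrt\Delta/2$. By Example 3, complete graphs also show that the conclusion requires an imbalance of order $\sqrt n$. The two cliques and the complete bipartite graph of Example 2 have maximum degree at most $N$, and every partition has error at least $N/6$ in one of them. So the theorem does not extend to three graphs.

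## 5 Concluding Remarks

(a) We have not estimated $C_d$ or the exponent of the running time. The proof gives very large values for both, already for $d=2$. It would be interesting to have an argument for two matrices as direct as the proof of Theorem 4.1 (iii).

(b) Does $K_1(n)/\sqrt n$ tend to 2, so that Example 1 is asymptotically extremal? Is the constant for two matrices strictly larger?

(c) The obstruction in Theorem 4.2 (ii) uses a radial polynomial and therefore needs even degree. For odd $d\ge3$ we do not know whether any fixed number $m$ of forms can be balanced to $O(\rho)$, with a constant depending only on $d$ and $m$.
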